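\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\op}{\mathrm{op}}

\title{Short proofs for square integrable copulas and their mixing properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Longla's characterization of symmetric copulas with
square integrable densities and of the $\psi$-mixing theorems that accompany
it. The characterization is derived from Bessel's inequality and the
convergence of one monotone sequence. Mixing for the Legendre extension of the
Farlie-Gumbel-Morgenstern family is reduced to one inequality for Legendre
polynomials, which gives the sharp bound $\psi_n\le5(2/5)^n$ for $n\ge2$. A
second argument shows that square integrability alone makes every copula of
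this family generate exponentially $\psi$-mixing chains. No spectral theorem
and no earlier mixing criterion is assumed.
\end{abstract}

\section{Introduction}

A bivariate copula is the distribution function, on $[0,1]^2$, of a pair of
uniform random variables. Sklar (1959) \cite{Sk} showed that copulas separate
the dependence in a random vector from its marginals. Nelsen (2006) \cite{N} is
a general reference. By Darsow et al.\ (1992) \cite{D}, a copula $C$ also
generates a stationary Markov chain $(U_n)$ with uniform marginals. When $C$
has a density $c$, the pair $(U_0,U_n)$ has density $c^n$, where
\[
c^1=c,\qquad c^{n+1}=c*c^n,\qquad (p*q)(u,v)=\int_0^1p(u,t)q(t,v)\,dt .
\]
Exponents on functions of two variables always refer to this product.

Beare (2010) \cite{Be} used spectral expansions of symmetric densities to study
these chains. Longla (2015) \cite{L15} obtained mixing from a lower bound on
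the density. Longla et al.\ (2022) \cite{L22} proved $\psi$-mixing for the
Farlie-Gumbel-Morgenstern (FGM) family. The main result of Longla (2023)
\cite{L} characterizes symmetric copulas with square integrable densities as
diagonal perturbations of the independence copula (Theorems 2.2 and 2.3 there).
That paper also gives a general criterion for $\psi$-mixing (Theorem 3.1), and
its longest mixing argument treats the copulas built from Legendre polynomials
(Theorem 3.3). Related expansions have since been studied by Koudou et al.\
(2026) \cite{Ko} and Kossumov et al.\ (2026) \cite{Ks}.

We prove these four theorems of \cite{L} in full. There, the characterization
rests on the spectral theory of Hilbert-Schmidt operators, and the mixing
results rest on criteria from three earlier papers. We use neither. Apart from
elementary Hilbert space theory and the basic identities for Legendre
polynomials, our only quoted tool is Bernstein's inequality \eqref{bern}, and it
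is needed only for the strengthening in Theorem \ref{all}.

Several of the devices are classical. Theorem \ref{direct} is a case of the
Hilbert-Schmidt theorem, and the idea of finding an eigenfunction by iterating
the kernel is due to Schmidt (1907) \cite{Sc}. For that theorem we offer an
economical form of his argument, not a new method. The contraction that ends the
proof of Theorem \ref{general} is Doeblin's (see Doob (1953) \cite{Do}, Chapter
V). The auxiliary function in the proof of Theorem \ref{sharp} is Sonin's (see
Szeg\H{o} (1975) \cite{Sz}, Section 7.3). The work closest to Theorem \ref{all}
concerns Markov sequences. Bochner (1954) \cite{Bo} represented the eigenvalues
of Markov operators diagonal in the Legendre basis as mixtures of the sequences
$(P_k(x))_k$, and Carlen et al.\ (2011) \cite{CGL} bounded the decay of such
extremal sequences. We borrow from that theory the idea of evaluating at an
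endpoint, but none of its results. We have not found the bounds of Theorems
\ref{sharp} and \ref{all} in the literature.

Section 2 states the characterization, and Section 3 the results on mixing.
Section 4 compares the arguments with the original ones. The proofs are
collected in Section 5.

\section{Symmetric densities in $L^2$}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner
product of real $L^2$, on the interval or on the square, and
$(f\otimes g)(u,v)=f(u)g(v)$. Relations between densities hold almost
everywhere unless we say otherwise. A square integrable kernel $c$ defines the
operator
\[
Kf(u)=\int_0^1c(u,v)f(v)\,dv .
\]
This operator has norm $\|K\|_\op\le\|c\|$ by the Cauchy-Schwarz inequality,
vanishes only if $c=0$, and is self-adjoint if $c$ is symmetric. Everything we
need from spectral theory comes from the next lemma.

\begin{lemma}\label{eig}
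The operator of a non-zero, symmetric, square integrable kernel has a non-zero
eigenvalue.
\end{lemma}

\subsection{Expansions around the independence copula}

Let $\{1,\varphi_1,\varphi_2,\dots\}$ be an orthonormal system in $L^2(0,1)$,
and let $\sum\lambda_k^2<\infty$. The functions $\varphi_k\otimes\varphi_k$ are
orthonormal, so
\begin{equation}\label{dens}
c=1+\sum_{k\ge1}\lambda_k\,\varphi_k\otimes\varphi_k
\end{equation}
converges in $L^2$. Take the inner product with the indicator of
$[0,u]\times[0,v]$, whose norm is at most $1$. With
$\Phi_k(u)=\int_0^u\varphi_k$, this gives
\begin{equation}\label{cop}
C(u,v):=\int_0^u\!\!\int_0^vc=uv+\sum_{k\ge1}\lambda_k\Phi_k(u)\Phi_k(v),
\end{equation}
and the convergence is uniform on $[0,1]^2$. The following two theorems contain
Theorems 2.2 and 2.3 of Longla (2023) \cite{L}.

\begin{theorem}\label{direct}
Let $C$ be a symmetric absolutely continuous copula with square integrable
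density $c$. Then $L^2(0,1)$ has an orthonormal basis
$\{1,\varphi_1,\varphi_2,\dots\}$ of eigenfunctions of $K$. The corresponding
eigenvalues $1,\lambda_1,\lambda_2,\dots$ are square summable, and \eqref{dens}
and \eqref{cop} hold.
\end{theorem}

\begin{theorem}\label{converse}
Let $\{1,\varphi_1,\varphi_2,\dots\}$ be an orthonormal system. If
$\sum\lambda_k^2<\infty$ and the function \eqref{dens} is non-negative, then
\eqref{cop} is a symmetric absolutely continuous copula with square integrable
density. Both hypotheses hold whenever
\begin{equation}\label{cond}
1+\sum_{k:\,\lambda_k\ne0}\lambda_k\alpha_k\ge0,\qquad
\alpha_k=\begin{cases}\sup\varphi_k^2,&\lambda_k<0,\\
\inf\varphi_k\cdot\sup\varphi_k,&\lambda_k>0.\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
Square summability is a separate assumption in Theorem 2.3 of \cite{L}. Here it
follows from \eqref{cond}, with no uniform bound on the $\varphi_k$.
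\end{remark}

\section{$\psi$-mixing of the generated Markov chains}

For a stationary Markov chain $(X_n)$, let
\[
\psi_n=\sup\left|\frac{P(X_0\in A,\ X_n\in B)}{P(X_0\in A)\,P(X_n\in B)}-1\right|,
\]
where the supremum runs over Borel sets for which the denominator is positive.
The chain is $\psi$-mixing if $\psi_n\to0$; see Bradley (2005) \cite{Br}. The
supremum $\psi_n^*$ and the infimum $\psi_n'$ of the same ratio lie within
$\psi_n$ of $1$, so $\psi$-mixing gives $\psi^*$-mixing and $\psi'$-mixing.
Integrating $c^n-1$ over $A\times B$ shows that
\begin{equation}\label{psi}
\psi_n\le\|c^n-1\|_\infty .
\end{equation}
The bound persists for any other marginal $F$, because $X_n=F^{-1}(U_n)$ is a
function of $U_n$. All the results below are estimates of the right side of
\eqref{psi}. The first contains Theorem 3.1 of \cite{L}, and does not require
symmetry.

\begin{theorem}\label{general}
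Let $c$ be a copula density that satisfies one of the following conditions.
\begin{enumerate}
\item $c^{s_1}>0$ and $c^{s_2}\le M$ for some integers $s_1,s_2\ge1$ and some
$M<\infty$.
\item $c^{s}<2$ for some integer $s\ge1$.
\end{enumerate}
Then $\|c^n-1\|_\infty$, and hence $\psi_n$, tends to $0$ exponentially fast.
\end{theorem}

\subsection{The Legendre extension of the FGM family}

Let $P_k$ be the Legendre polynomial of degree $k$. We use the following
standard facts (Szeg\H{o} (1975) \cite{Sz}). The polynomial $P_k$ has the parity
of $k$, and $|P_k|\le P_k(1)=1$ on $[-1,1]$. Moreover,
\begin{equation}\label{leg}
(1-x^2)P_k''-2xP_k'+k(k+1)P_k=0,\qquad P_{k+2}(0)=-\frac{k+1}{k+2}P_k(0).
\end{equation}
The functions $\varphi_k(u)=\sqrt{2k+1}\,P_k(2u-1)$, $k\ge0$, are orthonormal on
$[0,1]$.

We call a copula of the form \eqref{cop}, with these $\varphi_k$ and with
$\sum\lambda_k^2<\infty$, a \emph{Legendre copula}. The FGM family is the case in
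which $\lambda_k=0$ for $k\ge2$. Since $\|p*q\|\le\|p\|\,\|q\|$, products of
series \eqref{dens} can be taken term by term, and orthonormality gives
$c^n=1+\sum\lambda_k^n\varphi_k\otimes\varphi_k$. Consequently
\begin{equation}\label{delta}
\psi_n\le\|c^n-1\|_\infty\le\Delta_n:=\sum_{k\ge1}(2k+1)|\lambda_k|^n .
\end{equation}
The one-term case of this bound appears in Longla et al.\ (2022) \cite{L22}. If
$\Delta_n<\infty$, the series defines a continuous version of $c^n$, and
$|c^n-1|\le\Delta_n$ at every point of the square.

Put $m_k=|\min_{[-1,1]}P_k|$, so that $m_k=1$ for odd $k$. Theorem 3.3 of
\cite{L} assumes $\sup|\lambda_k|<1$ and condition \eqref{weight} below. It
concludes that $c^n$ is bounded by a constant less than $2$ for large $n$, and
that the chain is $\psi$-mixing. We prove more.

\begin{theorem}\label{sharp}
If a Legendre copula satisfies
\begin{equation}\label{weight}
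\sum_{k\ge1}(2k+1)\,m_k\,|\lambda_k|\le1,
\end{equation}
then $\Delta_n\le5(2/5)^n$ for every $n\ge2$. In particular, $c^n\le9/5$ and
$\psi_n\le5(2/5)^n$ for every $n\ge2$.
\end{theorem}

\begin{remark}
The bound is attained. Take $\lambda_2=2/5$ and all other $\lambda_k=0$. Since
$\min P_2=-1/2$, both \eqref{cond} and \eqref{weight} hold. Here $c^n$ is
continuous and $c^n(1,1)=1+5(2/5)^n$, so $\psi_n=5(2/5)^n$ for uniform
marginals.
\end{remark}

For even $k$, the weight in \cite{L} is printed as $\min P_k$, without the
absolute value. The proof there also claims the conclusion beyond
\eqref{weight}, whenever $\sup|\lambda_k|<1$. The next theorem covers the
literal statement and this wider claim, because it has no side condition at all.

\begin{theorem}\label{all}
For every Legendre copula, $\rho:=\sup_{k\ge1}|\lambda_k|<1$ and
\[
\Delta_n\le192\,\|c\|^6\rho^{\,n-10}\qquad(n>10).
\]
Hence $c^n\to1$ uniformly on $[0,1]^2$, and the chain is exponentially
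$\psi$-mixing.
\end{theorem}

Its proof uses Bernstein's inequality (\cite{Sz}, Theorem 7.3.3):
\begin{equation}\label{bern}
|P_k(\cos\theta)|\le\Big(\frac{2}{\pi k\sin\theta}\Big)^{1/2},
\qquad k\ge1,\quad 0<\theta<\pi .
\end{equation}

\section{Concluding comments}

The proof of the characterization uses no compactness, no weak convergence and
no form of Mercer's theorem. In the converse direction, a lower bound on partial
sums replaces the Weierstrass test of \cite{L}. That test relies on
$|\varphi_k\otimes\varphi_k|\le|\alpha_k|$, which fails for the Legendre function
$\varphi_2$ when $\lambda_2>0$.

The proof of Theorem 3.1 in \cite{L} quotes a result for densities bounded away
from zero, although the density is only assumed positive. Inequality
\eqref{doeblin} supplies this step, and a one-line identity reduces the second
condition of the theorem to the first.

For Legendre copulas, the argument of \cite{L} divides the series into three
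ranges and then applies a mixing criterion. Under \eqref{weight}, all of this is
replaced by the inequality $(2k+1)m_k^2\ge5/4$. Beyond \eqref{weight}, that
argument infers $(2k+1)\lambda_k^2\to0$ from square summability. The sequence
with $\lambda_{4^j}=2^{-j}$ and all other terms zero shows that this inference is
not valid. Theorem \ref{all} obtains enough decay from the positivity of $c$
instead. We have not tried to optimize its constants.

\section{Appendix of proofs}

\noindent{\bf Proof of Lemma \ref{eig}}

Call the kernel $r$ and its operator $R$, and rescale so that $\|R\|_\op=1$. The
kernel of $R^n$ is $r^n$. Put $s_n=\|r^n\|^2$. Since
$r^{n+1}(\cdot,v)=R\,r^n(\cdot,v)$, the sequence $s_n$ is non-increasing. A
self-adjoint operator $T$ satisfies $\|Tf\|^2=\langle T^2f,f\rangle$, and so
$\|T^2\|_\op=\|T\|_\op^2$. Hence $s_n\ge\|R^n\|_\op^2=1$ when $n$ is a power of
$2$, and $s_n$ decreases to a limit $s\ge1$.

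Moving factors $R$ across the inner product gives
$\langle r^{2m},r^{2n}\rangle=s_{m+n}$. Therefore
\[
\|r^{2m}-r^{2n}\|^2=s_{2m}+s_{2n}-2s_{m+n}\longrightarrow0\qquad(m,n\to\infty).
\]
So $r^{2n}$ converges in $L^2$ to a kernel $p$ with $\|p\|^2=s>0$, and
$r^2*p=p$. Some section $f=p(\cdot,v)$ is thus a non-zero element of $L^2(0,1)$
with $R^2f=f$. Either $Rf=-f$, or $f+Rf$ is a non-zero function fixed by $R$.
\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{direct}}

The marginals are uniform, so $K1=1$. By Zorn's lemma, there is a maximal
orthonormal family $\{\varphi_k\}$ of eigenfunctions of $K$ that contains
$\varphi_0=1$; the eigenvalue $0$ is allowed. The family is countable because
$L^2(0,1)$ is separable. Let $H$ be its orthogonal complement. By maximality, $H$
contains no eigenfunction of $K$.

The eigenvalues are $\lambda_k=\langle c,\varphi_k\otimes\varphi_k\rangle$, so
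they are square summable by Bessel's inequality. Hence
\[
r=c-\sum_{k\ge0}\lambda_k\,\varphi_k\otimes\varphi_k
\]
is a symmetric square integrable kernel. Its operator $R$ annihilates every
$\varphi_k$ and agrees with $K$ on $H$. An eigenfunction of $R$ with non-zero
eigenvalue would be orthogonal to every $\varphi_k$, and would thus be an
eigenfunction of $K$ in $H$. So $r=0$ by Lemma \ref{eig}. This is \eqref{dens},
and \eqref{cop} follows. Finally, $K=R=0$ on $H$, so any non-zero element of $H$
would be an eigenfunction of $K$. Hence $H=\{0\}$ and the family is a basis.
\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{converse}}

Since $\Phi_k(1)=\langle\varphi_k,1\rangle=0$, formula \eqref{cop} gives
$C(u,1)=C(1,u)=u$. So $C$ is a copula as soon as $c\ge0$, and it is clearly
symmetric.

Now assume \eqref{cond}, and fix $k$ with $\lambda_k\ne0$. The function
$\varphi_k$ has mean $0$ and norm $1$, so $a=\inf\varphi_k<0<b=\sup\varphi_k$.
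Thus every term $\lambda_k\alpha_k$ is negative, and \eqref{cond} forces $a$ and
$b$ to be finite. From
\[
0\le\int_0^1(b-\varphi_k)(\varphi_k-a)=-ab-1
\]
we get $|\alpha_k|\ge-ab\ge1$. Hence
$\sum|\lambda_k|\le\sum|\lambda_k\alpha_k|\le1$, and the $\lambda_k$ are square
summable. Also $ab\le\varphi_k\otimes\varphi_k\le\max(a^2,b^2)$, so
$\lambda_k\varphi_k\otimes\varphi_k\ge\lambda_k\alpha_k$. Every partial sum of
\eqref{dens} is therefore non-negative, and so is the $L^2$ limit.
\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{general}}

Every copula density $q$ satisfies $1*q=q*1=1$. Hence $(2-q)*(2-q)=q*q$. Taking
$q=c^s$, we see that the second condition gives $c^{2s}>0$, and so implies the
first.

Assume the first condition, and let $s=\max(s_1,s_2)$. The product $c*p$ averages
$p$ in its first variable, so $0<c^n\le M$ for all $n\ge s$. Put $q=c^s$, and
choose $\delta\in(0,1)$ such that the set $\{q<\delta\}$ has area at most
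$1/(2M^2)$. For almost every $(u,v)$, the function $(x,y)\mapsto q(u,x)q(y,v)$ is
a probability density bounded by $M^2$. It gives mass at least $1/2$ to
$\{q\ge\delta\}$, so
\begin{equation}\label{doeblin}
q^3(u,v)=\int_0^1\!\!\int_0^1q(u,x)\,q(x,y)\,q(y,v)\,dx\,dy\ge\varepsilon:=\delta/2 .
\end{equation}
The kernel $q^3-\varepsilon$ is non-negative, and its integral in the second
variable is $1-\varepsilon$. Since $c^{n+3s}-1=(q^3-\varepsilon)*(c^n-1)$, we
obtain
\[
\|c^{n+3s}-1\|_\infty\le(1-\varepsilon)\|c^n-1\|_\infty\qquad(n\ge s).
\]
Thus $\|c^n-1\|_\infty\le M(1-\varepsilon)^j$ whenever $n\ge(3j+1)s$.
\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{sharp}}

We first show that
\begin{equation}\label{min}
(2k+1)\,m_k^2\ge5/4\qquad(k\ge1).
\end{equation}
For odd $k$ this is clear, as $m_k=1$. For even $k$, put
\[
F(x)=P_k(x)^2+\frac{(1-x^2)P_k'(x)^2}{k(k+1)} .
\]
By \eqref{leg}, $F'(x)=2xP_k'(x)^2/(k(k+1))$, so $F$ is smallest at $0$. The
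second term of $F$ vanishes at a point $x_0$ where $P_k$ attains its minimum on
$[-1,1]$. Hence $m_k^2=F(x_0)\ge F(0)\ge P_k(0)^2$. The numbers $(2k+1)P_k(0)^2$
start at $5/4$ for $k=2$. They increase along even $k$, because
$(2k+5)(k+1)^2=(2k+1)(k+2)^2+1$. This proves \eqref{min}.

The numbers $w_k=(2k+1)m_k|\lambda_k|$ have sum at most $1$, so
\[
\Delta_2=\sum_{k\ge1}\frac{w_k^2}{(2k+1)m_k^2}\le\frac45 .
\]
In particular $5\lambda_k^2\le4/5$ for $k\ge2$, while $|\lambda_1|=w_1/3\le1/3$.
So $|\lambda_k|\le2/5$ for all $k\ge1$, and
$\Delta_n\le(2/5)^{n-2}\Delta_2\le5(2/5)^n$. The other assertions follow from
\eqref{delta}. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{all}}

Put $\lambda_0=1$ and $p_k(u)=P_k(2u-1)$, and fix $k\ge1$. We have
$Kp_k=\lambda_kp_k$, and $c(u,\cdot)$ is a probability density for almost every
$u$. Jensen's inequality gives
\begin{equation}\label{jensen}
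\lambda_k^2\,p_k^2\le K(p_k^2)=\sum_{j=0}^{2k}\lambda_j\langle p_k^2,\varphi_j\rangle\varphi_j .
\end{equation}
The two outer expressions are polynomials, so the inequality between them holds
at every point of $[0,1]$. We use it twice.

First, integrate it. The right side has the same integral as $p_k^2$, so
$\lambda_k^2\le1$. If $\lambda_k^2=1$, the two polynomials coincide, and their
coefficients of $u^{2k}$ give $\lambda_{2k}=1$. Then
$\lambda_{4k}=\lambda_{8k}=\dots=1$, which contradicts $\lambda_j\to0$. So
$|\lambda_k|<1$ for each $k\ge1$, and $\rho<1$ because $\lambda_j\to0$.

Second, evaluate it at $u=1$, where $p_k=1$ and
$\varphi_j=\sqrt{2j+1}\le\sqrt{5k}$. Since $\sum_{j\ge0}\lambda_j^2=\|c\|^2$, the
inequalities of Cauchy-Schwarz and Bessel give
\[
\lambda_k^4\le5k\,\|c\|^2\int_0^1p_k^4 .
\]
By $|p_k|\le1$, inequality \eqref{bern} and the bound $\sin\theta\ge2\theta/\pi$
on $[0,\pi/2]$,
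\[
\int_0^1p_k^4\le\int_0^{\pi/2}|P_k(\cos\theta)|^3\sin\theta\,d\theta
\le\Big(\frac2{\pi k}\Big)^{3/2}\int_0^{\pi/2}\frac{d\theta}{\sqrt{\sin\theta}}
\le\pi\Big(\frac2{\pi k}\Big)^{3/2}\le\frac85\,k^{-3/2}.
\]
Hence $\lambda_k^4\le8\|c\|^2k^{-1/2}$, and so $(2k+1)\lambda_k^8\le192\|c\|^4$.
For $n>10$,
\[
\Delta_n\le192\,\|c\|^4\rho^{\,n-10}\sum_{k\ge1}\lambda_k^2\le192\,\|c\|^6\rho^{\,n-10}.
\]
The other assertions follow from \eqref{delta}. \hfill$\square$

\end{document}
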